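# Cov-LS: Matching the Genie-Aided Kalman Filter under Arbitrary Support Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal reconstruction of a sparse Gaussian random walk from noisy measurements taken with a fixed matrix. The support is unknown and may change arbitrarily at every time. We find exactly when one estimator can be stable on every support sequence on which the genie-aided Kalman filter is stable: no two admissible sets of linearly independent columns may have the same sum of outer products. Almost every matrix with at least two rows satisfies this condition. When it holds, the peak and the time-averaged mean squared errors of our estimator, Cov-LS, are at most a constant times those of the genie, plus a noise-level term. For $S\ge2$, a recursive version has bounded error on all $S$-sparse support sequences with exactly $S$ measurements per time.

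## I. Introduction

Suppose that a sparse vector is observed at each time through a few noisy linear measurements. Coefficients enter its support at the value zero, follow independent Gaussian random walks, and return to zero when they leave. This is the model behind Kalman filtered compressed sensing (KF-CS) [1]. If the supports were known, the best causal estimator would be a Kalman filter, called the genie-aided KF (genie-KF). It is a standard benchmark for dynamic sparse reconstruction [1], [2].

Let $S$ bound the support size. The genie-KF is stable as soon as every $S$ columns of the measurement matrix $A$ are linearly independent. Guarantees without the genie ask for more. Vaswani [1] shows that KF-CS approaches the genie-KF when $\delta_{2S}+\theta_{S,2S}<1$, the noise is bounded, the initial support is found exactly, nothing is removed, and additions are far apart. Zhan and Vaswani [3] allow $S_a$ additions and removals at every time. They need $\delta_{S+6S_a}\le0.207$, bounded noise, few small coefficients and an exact initial support. Other guarantees based on restricted isometry are given in [4] and surveyed in [5].

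*Our question is how much of this gap is unavoidable. For which matrices can a single causal estimator be stable whenever the genie-KF is?*

There is only one obstruction. It is a pair of distinct supports $N,\tilde N$, each with linearly independent columns, such that $A_NA_N'=A_{\tilde N}A_{\tilde N}'$. We call them *twins*. If twins exist, every estimator has unbounded error on one of two constant supports. If they do not, the error of the genie-KF can be matched up to a constant factor and a noise-level term, simultaneously on all support sequences. This needs no restricted isometry, no slow support change and no additional initial measurements. The support may even be larger than the number of measurements.

Our estimator reads supports from a covariance matrix. This idea is well established for independent samples that share one fixed support [6]–[8]. In our problem there need not be any interval on which the support is constant, and removals cause jumps of unbounded size. We handle this by finding a time scale at which each coefficient either survives a whole window or is too short-lived to matter. We then amplify confidence by the usual voting argument, and combine estimates by a variant of Lepski's method [9]. The recursive version clips its corrections, as robust filters do [10]. For a single Gaussian-mixture signal, measurement thresholds at the dimension of the components were obtained in [11].

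*The paper has the following structure.* Sec. II gives the model and the algorithms. Their support estimation steps are analyzed in Sec. III. The main results are in Sec. IV, examples in Sec. V, and conclusions in Sec. VI. Proofs are collected in the Appendix.

The results concern what is statistically possible. Our constants are very large, our algorithms search over supports, and we make no new claim about KF-CS itself.

### A. Notation and Problem Definition

The transpose and pseudoinverse of $M$ are $M'$ and $M^\dagger$. The Euclidean and spectral norms are both written $\|\cdot\|$. For $T\subseteq[1,m]$, the matrix $A_T$ consists of the columns indexed by $T$, and $I_T$ is the diagonal projection onto those coordinates. The constants $\delta_S$ and $\theta_{S,2S}$ are the usual restricted isometry and orthogonality constants, and appear only in comparisons.

The least squares (LS) estimate $\mathrm{LS}(T,y)\in\mathbb R^m$ equals $A_T^\dagger y$ on $T$ and zero elsewhere. We write $\mathrm{clip}(z;u,\rho)$ for the point nearest to $z$ in the closed ball with center $u$ and radius $\rho$. A *window* $(s,t]$ is the set of times $s+1,\dots,t$.

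The observations are
$$y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),\quad\sigma>0. \tag{1}$$
Here $A$ is $n\times m$ with $n<m$ and, as in [1], has unit norm columns. The $w_t$ are independent of each other and of the signal. We fix $S\in[1,m]$.

A causal estimator computes $\hat x_t$ from $y_1,\dots,y_t$. It knows $A$, $S$ and the model variances, but not the supports. Its error is $\mathrm{MSE}_t:=\mathbb E\|\hat x_t-x_t\|^2$. It is *stable* on a support sequence if $\sup_t\mathrm{MSE}_t<\infty$.

**Definition 1 (Independent sets, twins).** A set $N\subseteq[1,m]$ is *independent* if $|N|\le S$ and $A_N$ has full column rank. The empty set is independent. Let $\Sigma_N:=A_NA_N'$. Two distinct independent sets are *twins* if $\Sigma_N=\Sigma_{\tilde N}$.

**Definition 2 (The constants $\kappa,\gamma$).** With $N$ ranging over independent sets, let
$$\kappa:=\max_N\|A_N^\dagger\|,\qquad\gamma:=\min_N\ \min_{M\subseteq[1,m],\,M\ne N}\|\Sigma_N-\Sigma_M\|.$$

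If there are no twins, then $\gamma>0$. Indeed, suppose that $N$ is independent and $\Sigma_M=\Sigma_N$. Taking traces gives $|M|=|N|$. Taking ranks then shows that $M$ is independent, so $M=N$.

**Definition 3 (The genie errors $G_t,\bar G_t$).** For a given support sequence, the genie-KF estimate is $\hat x_{t,GAKF}=\mathbb E[x_t\mid y_1,\dots,y_t]$. Let $G_t$ be its mean squared error, and let
$$\bar G_t:=\max_{1\le u\le t}\Big(\frac1u\sum_{s=t-u+1}^t\sqrt{G_s}\Big)^2.$$
In particular, $G_t\le\bar G_t\le\max_{s\le t}G_s$.

## II. Covariance-Guided Least Squares (Cov-LS)

A coefficient is typically large only if it has been in the support for a long time. It is therefore enough to find an independent set containing the old coefficients, and to run LS on it. Cov-LS finds such sets from the covariance of observation increments.

### A. Signal Model

**Signal Model 1.** The supports $N_1,N_2,\dots$ are arbitrary deterministic sets with $|N_t|\le S$. The signal is
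$$x_0=0,\qquad x_t=I_{N_t}(x_{t-1}+\nu_t), \tag{2}$$
where the $\nu_t\sim\mathcal N(0,\sigma_{sys}^2I)$ are independent and $\sigma_{sys}>0$.

These are the dynamics of [1] without the restrictions on the times and sizes of support changes. An initial vector with nonzero entries of variance $\sigma_{sys}^2$ is covered by shifting time by one. For $t\le0$ we set $N_t=\emptyset$, and take all signals, noises, observations and errors to be zero.

The *persistent support* of a window $W$ is
$$P(W):=\bigcap_{t\in W}N_t.$$
It can only grow when the window shrinks.

In the algorithms, lemmas and proofs we choose units so that $\sigma_{sys}=1$, and we set $h_0:=\lceil\sigma^2\rceil$. The theorems are stated in the original units.

### B. Cov-LS Algorithm

Assume that there are no twins. The algorithm uses a large integer $K$, fixed in Sec. III, and the constants
$$D:=(S+1)^2,\qquad L:=K^{2D},\qquad b:=(1+\kappa\sqrt S)\sqrt{8L(S+n)}.$$

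For an integer $h\ge h_0$, a *block of resolution $h$* is a window $B$ of length $Lh$. Split it into $K^2$ equal consecutive windows, split each of these in the same way, and continue for $D$ generations. This gives a tree whose root has depth $0$ and whose leaves have length $h$. The first two steps below assign a set $R(B)$ to each block. The remaining steps compute $\hat x_t$.

1. *Label.* For each non-leaf node $W=(s,s+K\ell]$, compute
$$\hat\Sigma_W=\frac1{(K-1)\ell}\sum_{j=1}^{K-1}d_jd_j',\qquad d_j=y_{s+(j+1)\ell}-y_{s+j\ell}. \tag{3}$$
At most one independent $N$ satisfies $\|\hat\Sigma_W-\Sigma_N\|<\gamma/2$. If there is one, it is the label of $W$. Otherwise the label is $[1,m]$, which is not independent.

2. *Report.* A node of depth at most $S(S+1)$ is *unanimous* if all its descendants in the next $S$ generations share its label. Let $R(B)$ be the label of the first unanimous node in some fixed order. If there is none, let $R(B)=[1,m]$.

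3. *Vote.* Given $h$ and $k$, split $(t-kLh,t]$ into $k$ blocks of resolution $h$. Let $T_{h,k}$ be the set of indices that are missing from fewer than $k/(2m)$ of their reports.

4. *LS.* Let $J=\lceil\log_2t\rceil$. For $0\le j<J$, examine the sets
$$T_{4^ih_0,\;2^{j-i}},\qquad i=0,1,\dots,j,$$
in this order. If $T$ is the first independent one, set $z_j=\mathrm{LS}(T,y_t)$. If none is independent, set $z_j=0$.

5. *Combine.* Let $\rho_j:=b\,2^j\sqrt{h_0}$ and $u_J=0$. For $j=J-1,\dots,0$, set
$$u_j=\mathrm{clip}(z_j;u_{j+1},3\rho_j).$$
Output $\hat x_t=u_0$.

**Remark 1.** All sets examined for $z_j$ aim at the same accuracy $\rho_j$. Step 4 prefers the one backed by the most votes. This lets the algorithm adapt to the unknown genie error without losing a logarithmic factor.

### C. Recursive Cov-LS

Cov-LS revisits old observations. When every $N_t$ is independent, one previous estimate and one block of observations suffice. Let $p=Lh_0$, $B_k=((k-1)p,kp]$ and $\hat x_0=0$. A radius $\rho$ is chosen in Appendix E. For $t\in B_k$, put $s=(k-1)p$ and proceed as follows.

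1. *Deletion.* Find an independent set $U$ that minimizes $\|y_t-y_s+AI_U\hat x_s\|$. Set $\tilde x_t=\hat x_s-I_U\hat x_s$. If $t<kp$, output $\hat x_t=\tilde x_t$.

2. *Clipped LS.* If $t=kp$, let $z=\mathrm{LS}(R(B_k),y_t)$ when $R(B_k)$ is independent, and $z=0$ otherwise. Output $\hat x_t=\mathrm{clip}(z;\tilde x_t,\rho)$.

**Remark 2.** LS on a wrong support can have error comparable to the signal, which grows with time. Clipping limits the damage from a wrong report. True removals also cause large changes, and the deletion step follows them without delay.

## III. Analyzing the Report and Voting Steps

The first lemma says that the genie also pays for linearly dependent columns that stay active together.

**Lemma 1.** If $P((t-\ell,t])$ is not independent, then $G_t\ge\ell$.

The second says that a report is reliable however the support changes, and however large the signal is at the start of the block.

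**Lemma 2.** Assume that there are no twins, and let $\eta>0$. The following holds for all $K$ larger than a constant depending only on $A,S,\eta$. For every support sequence and every block $B$ of resolution $h\ge h_0$, there is an event, "$B$ is good", such that:

1. it has probability at least $1-\eta$ and is determined by $(\nu_t,w_t)_{t\in B}$;
2. on it, $P(B)\subseteq R(B)$;
3. on it, $R(B)$ is independent unless $B$ contains a window of length $h$ whose persistent support is not independent.

From now on, fix $K$ by applying Lemma 2 with
$$\eta=\min\{(2e)^{-2m},e^{-4c_2}\},\qquad c_1:=1+2\kappa\sqrt S,\qquad c_2:=4c_1^{S+1}. \tag{4}$$
Thus $K$, $L$ and $b$ depend only on $A$ and $S$. A block that is not good is called *bad*.

**Lemma 3.** Assume that there are no twins. Fix $t$, $h\ge h_0$ and $k\ge1$. With probability at least $1-2e^{-k}$, both of the following hold:

1. if $T_{h,k}$ is independent, then $\|\mathrm{LS}(T_{h,k},y_t)-x_t\|\le bk\sqrt h$;
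2. if $h>36L^2\bar G_t$, then $T_{h,k}$ is independent.

The three lemmas are proved in Appendices A–C.

## IV. Cov-LS Error Stability

### A. The Stability Result

By Lemma 3, an accepted set gives an accurate estimate with high probability. Sets are also accepted with high probability once the resolution exceeds a multiple of the genie error. Together these facts give the main result.

**Theorem 1 (Matching the genie-KF).** Assume (1) and Signal Model 1. The following are equivalent.

(a) There are no twins.

(b) A single causal estimator is stable on every support sequence on which the genie-KF is stable.

(c) A single causal estimator satisfies, for every support sequence and every $t$,
$$\mathrm{MSE}_t\le C\big(\sigma^2+\sigma_{sys}^2+\bar G_t\big), \tag{5}$$
where $C$ depends only on $A$ and $S$.

When (a) holds, Cov-LS satisfies (5). When it fails, there are two constant support sequences on which the genie-KF is stable, but on which the two values of $\mathrm{MSE}_t$ of any estimator sum to at least $t\sigma_{sys}^2$.

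The proof is in Appendix D. Since $\bar G_t\le\max_{s\le t}G_s$, the theorem compares peak errors. It also compares cumulative errors.

**Corollary 1.** If there are no twins, then for every support sequence and every $t$, Cov-LS satisfies
$$\sum_{s=1}^t\mathrm{MSE}_s\le C(\sigma^2+\sigma_{sys}^2)\,t+4C\sum_{s=1}^tG_s.$$

This follows from the Hardy–Littlewood maximal inequality [12]: for any nonnegative sequence $G_s$, with $\bar G_s$ formed as in Definition 3, one has $\sum_{s\le t}\bar G_s\le4\sum_{s\le t}G_s$.

The next result shows that stability can also be achieved recursively.

**Theorem 2 (Recursive Cov-LS stability).** Assume that there are no twins. On every support sequence in which each $N_t$ is independent, recursive Cov-LS satisfies
$$\sup_t\mathrm{MSE}_t\le C(\sigma^2+\sigma_{sys}^2),$$
where $C$ depends only on $A$ and $S$.

The theorem of [1] concerns $\mathrm{diff}_t:=\hat x_t-\hat x_{t,GAKF}$ after a period without support change. A conclusion of that type holds under the same weak condition.

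**Corollary 2.** Assume that there are no twins, and let $\epsilon>0$. There are a delay $\tau$ and a causal estimator with the following properties on the sequences of Theorem 2. Its error is bounded uniformly over times and sequences, and $\mathbb E\|\mathrm{diff}_t\|^2\le\epsilon$ whenever the support is constant on $(t-\tau,t]$.

These two results are proved in Appendices E and F.

### B. Discussion

Twins have the same size and their columns have the same span. Hence they produce a linearly dependent set of at most $S+1$ columns. In particular, $\delta_{S+1}<1$ excludes twins, and so do the hypotheses of [1] and [3].

Zhan and Vaswani [3, Remark 3.4] show that every $S+S_a$ columns must be linearly independent for their algorithms to recover all noise-free sequences exactly. Theorem 2 needs fewer independent columns because the nonzero values are random. It is worst-case over supports and averaged over the random walk. The results of [3] cover deterministic values, use convex programs and have small constants, and ours do not replace them in those respects.

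Two natural strengthenings of our results are false. The feedback in Theorem 2 cannot be replaced by a sliding window, and $\bar G_t$ cannot be replaced by $G_t$ in (5).

**Proposition 1.**

1. Suppose that some set of at most $S+1$ columns is linearly dependent, and fix $\tau$. There are two constant independent supports and a $c>0$ such that, for all large $t$, every function of $y_{t-\tau+1},\dots,y_t$ has $\mathrm{MSE}_t\ge ct$ on one of them.
2. Let $n=2$ and $m=S=4$, with no two columns parallel. There is a $c>0$ with the following property. For every large $t$ there are two support sequences with $G_t\le2\kappa^2\sigma^2$, on one of which any given causal estimator has $\mathrm{MSE}_t\ge ct$.

The proof is in Appendix G.

## V. Examples

### A. Almost Every Matrix

Let $n\ge2$, and draw the columns $a_i$ independently and uniformly from the unit sphere. If $i\in N\setminus\tilde N$, the equation $\Sigma_N=\Sigma_{\tilde N}$ determines $a_i$ up to sign from the other columns. This has probability zero. Hence, almost surely, (5) holds for every $S\le m$, including $S>n$.

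Almost surely, every $n$ columns are also linearly independent. So when $n=S$, Theorem 2 applies to every support sequence. When $n<S$, Lemma 1 shows that even the genie is unstable on a constant support of size $S$. Thus, for $2\le S<m$, *exactly $S$ measurements per time are necessary and sufficient for stability on all $S$-sparse support sequences.* By Proposition 1, no estimator with a fixed window is stable on all of them at this threshold.

### B. Two Orthonormal Bases

Let $n=S=2$, and let $A$ consist of two orthonormal bases at an angle of $45^\circ$. Then $\delta_2=1/\sqrt2$, and the genie-KF is stable on every support sequence. The two bases are twins, so no estimator is stable on both of them.

Now let $A=[I\ H]$, where $H$ is orthogonal with entries $\pm n^{-1/2}$. The equation $\Sigma_N=\Sigma_{\tilde N}$ becomes $D_1=HD_2H'$ for diagonal matrices $D_1,D_2$ with entries in $\{0,\pm1\}$. The right side has constant diagonal, so $D_1=D_2$ is a multiple of $I$. The only possible twins are therefore the two complete bases, and (5) holds for every $S<n$.

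## VI. Conclusions and Future Work

For the sparse random walk model, we characterized the matrices for which the genie-KF can be matched. Twins are the only obstruction. Without them, ignorance of the support costs a constant factor and a noise-level term, and no additional measurements.

Our constant contains a power of $L=K^{2(S+1)^2}$. We do not know whether such growth in $S$ is necessary, or whether a polynomial-time estimator can satisfy (5). The labels also use the known, common variance of the increments. Finding the corresponding condition for unknown and unequal variances is another open problem.

## Appendix

Since the columns have unit norm, $\|Av\|\le\|v\|_1$ for every $v$. In particular, $\|Av\|\le\sqrt S\|v\|$ when $v$ is $S$-sparse. For independent $T$ we also have
$$\mathrm{LS}(T,y_t)-x_t=\mathrm{LS}(T,\,AI_{T^c}x_t+w_t)-I_{T^c}x_t. \tag{6}$$
Taking $T=N_t$ shows that $G_t\le|N_t|\kappa^2\sigma^2$ whenever $N_t$ is independent.

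### A. Proof of Lemma 1

Let $W=(t-\ell,t]$, and take a unit vector $u\in\ker A$ supported on $P(W)$. For $j\in W$ write $\nu_j=\alpha_ju+\nu_j^\perp$ with $\nu_j^\perp\perp u$. The $\alpha_j$ are independent standard Gaussians, independent of all remaining randomness.

Since $I_{N_j}u=u$ for $j\in W$, the $\alpha_j$ change the signal up to time $t$ only by multiples of $u$. They therefore do not affect $y_1,\dots,y_t$. For any causal estimate, $x_t-\hat x_t$ is the sum of $(\sum_{j\in W}\alpha_j)u$ and a vector independent of it. Its mean squared norm is at least $\ell$. ∎

### B. Proof of Lemma 2

Call a non-leaf node *clean* if each of its children has the same persistent support as the node itself. This property depends only on the support sequence.

*Clean nodes are labeled correctly.* Let $W=(s,s+K\ell]$ be clean, and put $P=P(W)$. Its children have length $\ell/K\ge h\ge\sigma^2$. For $1\le j\le K$, let
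$$\zeta_j=AI_{P^c}x_{s+j\ell}+w_{s+j\ell}.$$
The times $s+j\ell$ are the last times of distinct children. Every index outside $P$ is absent from the support at some time in each child. Hence $\zeta_j$ depends only on the $\nu_t,w_t$ in its own child. The $\zeta_j$ are thus independent centered Gaussian vectors, with covariances at most $(S+1)(\ell/K)I$.

The increments in (3) are
$$d_j=\sqrt\ell\,A_Pg_j+\zeta_{j+1}-\zeta_j,$$
where the $g_j$ are independent standard Gaussian vectors formed from the $\nu_t$ in $W$. In particular, $\hat\Sigma_W$ is determined by $(\nu_t,w_t)_{t\in W}$.

Write $\hat\Sigma_W=(F_1+F_2)(F_1+F_2)'$, where $F_1$ has columns $A_Pg_j/\sqrt{K-1}$ and $F_2$ has columns $(\zeta_{j+1}-\zeta_j)/\sqrt{(K-1)\ell}$. Except with probability $\Pr(\chi^2_{nK}>2nK)$,
$$\|F_2\|^2\le\frac4{(K-1)\ell}\sum_{j=1}^K\|\zeta_j\|^2\le\frac{8n(S+1)}{K-1}.$$
The entries of $F_1F_1'$ are averages of $K-1$ i.i.d. products of Gaussians, and its mean is $\Sigma_P$. By the Chernoff bound, $\|F_1F_1'-\Sigma_P\|\le\gamma/4$ except with probability exponentially small in $K$. On that event $\|F_1\|^2\le S+\gamma/4$. On both events, $2\|F_1\|\|F_2\|+\|F_2\|^2<\gamma/4$ once $K$ is large. Therefore, for all large $K$,
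$$\Pr\big(\|\hat\Sigma_W-\Sigma_P\|\ge\gamma/2\big)\le C_0e^{-c_0K}, \tag{7}$$
where $C_0,c_0>0$ and the threshold on $K$ depend only on $A,S$.

Define $B$ to be good if $\|\hat\Sigma_W-\Sigma_{P(W)}\|<\gamma/2$ at every clean node. There are fewer than $K^{2D}$ non-leaf nodes, so (7) proves the first claim for large $K$. By the definition of $\gamma$, a clean node $W$ of a good block has label $P(W)$ if $P(W)$ is independent, and label $[1,m]$ otherwise.

*A good block has a unanimous node.* Start at the root. Whenever the current node has a descendant $S+1$ generations below it with a strictly larger persistent support, move to that descendant. Persistent supports have size at most $S$, so the process stops after at most $S$ moves, at depth at most $S(S+1)$.

By monotonicity, all descendants of the final node within $S+1$ generations have its persistent support. That node and its descendants within $S$ generations are therefore clean and have a common label. So it is unanimous.

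*Every unanimous node has the label of a clean node.* Start at a unanimous node. While the current node is not clean, move to a child with a strictly larger persistent support. After at most $S$ moves we reach a clean node $W^*$. By unanimity, the label has not changed.

Thus, for a good block, $R(B)$ is the label of some clean node $W^*$. It contains $P(W^*)\supseteq P(B)$, which is the second claim. If it is not independent, then neither is $P(W^*)$, nor the persistent support of any leaf below $W^*$. This gives the third claim. ∎

### C. Proof of Lemma 3

By Lemma 2, the $k$ blocks are good or bad independently. By (4), the probability that at least $k/(2m)$ of them are bad is at most
$$2^k\eta^{k/(2m)}\le e^{-k}.$$
Assume from now on that fewer are bad. Write $T=T_{h,k}$ and $P=P((t-kLh,t])$.

Every good block has a report containing $P$, so $P\subseteq T$. If $T$ is independent, (6) gives
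$$\|\mathrm{LS}(T,y_t)-x_t\|\le\sqrt2\,(1+\kappa\sqrt S)\,\|(I_{P^c}x_t,w_t)\|.$$
The last vector has at most $S+n$ nonzero entries. They are independent centered Gaussians with variances at most $kLh$. By Gaussian concentration, except with probability $e^{-k}$ its norm is at most
$$\sqrt{kLh}\,\big(\sqrt{S+n}+\sqrt{2k}\big)\le2k\sqrt{Lh(S+n)}.$$
This proves the first claim.

For the second claim, call a block *obstructed* if it contains a window of length $h$ whose persistent support is not independent. Applying Lemma 1 to every initial segment of that window gives
$$\sum_{s\in B}\sqrt{G_s}\ge\sum_{j=1}^h\sqrt j\ge\tfrac23h^{3/2}.$$
The sum of $\sqrt{G_s}$ over all $k$ blocks is at most $kLh\sqrt{\bar G_t}$. So if $h>36L^2\bar G_t$, fewer than $k/4$ blocks are obstructed.

Since $m\ge2$, fewer than $k/4$ blocks are bad. By the definition of $T$, at most $m\cdot k/(2m)=k/2$ reports omit an element of $T$. Hence some block is good, is not obstructed, and has a report containing $T$. That report is independent by Lemma 2, and so is $T$. ∎

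### D. Proof of Theorem 1

*(a) implies (c).* Fix $t$, and let $i_*$ be the least $i\ge0$ with $4^ih_0>36L^2\bar G_t$. Then
$$\rho_{i_*}^2\le b^2(h_0+144L^2\bar G_t). \tag{8}$$
Set $z_j=u_j=0$ for all $j\ge J$, which is consistent with Step 5. We claim that
$$\Pr(\|z_j-x_t\|>\rho_j)\le4\exp(-2^{j-i_*})\qquad\text{for all }j\ge i_*. \tag{9}$$

First let $j<J$. Suppose that the conclusions of Lemma 3 hold for each pair $(h,k)=(4^ih_0,2^{j-i})$ with $i\le i_*$. The set with $i=i_*$ is then independent, so Step 4 selects some $i\le i_*$. The resulting error is at most $bk\sqrt h=\rho_j$. The failure probability is at most
$$\sum_{i=0}^{i_*}2\exp(-2^{j-i})\le4\exp(-2^{j-i_*}).$$

Next let $j\ge J$, and put $k=2^j\ge t$. Except with probability $e^{-k}$, we have $\|x_t\|\le\sqrt t(\sqrt S+\sqrt{2k})\le\rho_j$. This completes the proof of (9).

Now suppose that $\|z_l-x_t\|\le\rho_l$ for every $l\ge j$. Then $\|z_l-z_{l+1}\|\le3\rho_l$ for those $l$, and downward induction gives $u_j=z_j$. The remaining steps move the estimate by at most $3\sum_{l<j}\rho_l\le3\rho_j$. Summing (9) over $l\ge j$ therefore gives
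$$\Pr(\|\hat x_t-x_t\|>4\rho_j)\le8\exp(-2^{j-i_*}),\qquad j\ge i_*.$$
For $v\ge1$, take $j=i_*+\lfloor\log_2v\rfloor$ to obtain
$$\Pr(\|\hat x_t-x_t\|>4v\rho_{i_*})\le8e^{-v/2}.$$
This bound is trivial for $0\le v<1$. Integrating it gives $\mathrm{MSE}_t\le1024\rho_{i_*}^2$. Now (5) follows from (8) and $h_0\le1+\sigma^2$.

*(c) implies (b).* This follows from $\bar G_t\le\sup_sG_s$.

*(b) implies (a).* Let $N,\tilde N$ be twins. They have the same size, and $A_N$, $A_{\tilde N}$ have the same range. The square matrix $O=A_{\tilde N}^\dagger A_N$ satisfies
$$A_{\tilde N}O=A_N,\qquad OO'=A_{\tilde N}^\dagger\Sigma_{\tilde N}(A_{\tilde N}^\dagger)'=I.$$
Let $x_t$ follow (2) with constant support $N$. Define $\tilde x_t$ to be $O(x_t)_N$ on $\tilde N$ and zero elsewhere. Since $O$ is orthogonal, $\tilde x_t$ follows (2) with constant support $\tilde N$. With the same noise, the two signals give identical observations.

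Both $N\setminus\tilde N$ and $\tilde N\setminus N$ are nonempty, so $\mathbb E\|x_t-\tilde x_t\|^2\ge2t$. Hence every estimator satisfies
$$\mathbb E\|\hat x_t-x_t\|^2+\mathbb E\|\hat x_t-\tilde x_t\|^2\ge t.$$
On both sequences $G_t\le S\kappa^2\sigma^2$, so (b) fails. ∎

### E. Proof of Theorem 2

*The deletion step.* Let $t\in B_k$, $s=(k-1)p$ and $\Delta=N_s\setminus P((s,t])$. Then
$$x_t=x_s-I_\Delta x_s+\xi,$$
where $\xi$ depends only on $\nu_{s+1},\dots,\nu_t$. It has at most $S$ nonzero entries, each centered Gaussian with variance at most $p$. Put
$$q=\|\xi\|_1+\|w_t\|+\|w_s\|,\qquad\mu=\|I_\Delta x_s\|_1,\qquad\varepsilon=\|\hat x_s-x_s\|.$$
Thus $\|y_t-y_s+AI_\Delta x_s\|\le q$. We prove two bounds:
$$\|\tilde x_t-x_t\|\le c_1(\varepsilon+q), \tag{10}$$
$$\|\tilde x_t-x_t\|\le\varepsilon+c_1(\mu+q). \tag{11}$$

The set $\Delta$ is independent, so the minimum in the deletion step is at most $\sqrt S\varepsilon+q$. The triangle inequality then gives $\|A(I_U-I_\Delta)x_s\|\le2(\sqrt S\varepsilon+q)$. The vector $(I_U-I_\Delta)x_s$ is supported on the independent set $N_s$, so its norm is at most $2\kappa(\sqrt S\varepsilon+q)$. Now (10) follows from
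$$\tilde x_t-x_t=(I-I_U)(\hat x_s-x_s)-(I_U-I_\Delta)x_s-\xi.$$

Comparing $U$ with the empty set instead gives $\|AI_U\hat x_s\|\le2\|y_t-y_s\|\le2(\mu+q)$. Hence $\|I_U\hat x_s\|\le2\kappa(\mu+q)$. Now (11) follows from
$$\tilde x_t-x_t=(\hat x_s-x_s)-I_U\hat x_s+I_\Delta x_s-\xi.$$

*The clipped LS step.* Write $\xi_k,q_k,\mu_k$ for the above quantities at $t=kp$. Let $\varepsilon_k=\|\hat x_{kp}-x_{kp}\|$, and let $\beta_k$ be the indicator that $B_k$ is bad.

If $B_k$ is good, its report is independent and contains $P(B_k)$. By (6), $\|z-x_{kp}\|\le c_1q_k$. Call $k$ a *hit* if $B_k$ is good and $\hat x_{kp}=z$. At a hit, $\varepsilon_k\le c_1q_k$.

At a good block that is not a hit, the estimate moves a distance exactly $\rho$ toward $z$. At a bad block it moves by at most $\rho$. So whenever $k$ is not a hit,
$$\varepsilon_k\le\|\tilde x_{kp}-x_{kp}\|+2c_1q_k+2\rho\beta_k-\rho. \tag{12}$$

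*Errors since the last hit.* Fix $k\ge1$, and let $a\le k$ be the last hit. If there is none, take $a=0$, with $\varepsilon_0=q_0=0$. Call $j\in(a,k]$ *exceptional* if some index that has stayed in the support since time $ap$ leaves it during $B_j$. At most $S$ values of $j$ are exceptional.

Define $v_a=0$ and $v_j=I_{P(B_j)}v_{j-1}+\xi_j$. This is the part of $x_{jp}$ generated after time $ap$. If $j$ is not exceptional, then $\mu_j=\|I_{P(B_j)^c}v_{j-1}\|_1$. For every $j\in(a,k]$,
$$0\le\|I_{P(B_j)^c}v_{j-1}\|_1\le\|v_{j-1}\|_1-\|v_j\|_1+\|\xi_j\|_1.$$
By telescoping, the non-exceptional $\mu_j$ sum to at most $\sum_{j=a+1}^kq_j$.

Insert (10) into (12) at exceptional $j$, and insert (11) at all other $j\in(a,k]$. When this recursion is unrolled, each term is multiplied by a factor between $1$ and $c_1^S$. Hence
$$\varepsilon_k\le c_1^S\Big[c_1q_a+\sum_{j=a+1}^k(4c_1q_j+2\rho\beta_j)\Big]-\rho(k-a).$$
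With $c_2$ from (4), it follows that
$$\varepsilon_k\le\rho+\max_{1\le i\le k}\sum_{j=i}^k(c_2q_j+c_2\rho\beta_j-\rho). \tag{13}$$

*Moments.* Let $Z_j=\|\xi_j\|_1+2\|w_{jp}\|$, with $Z_0=\beta_0=0$. The pairs $(Z_j,\beta_j)$ are independent across $j$, and $\sum_{j=i}^kq_j\le\sum_{j=i-1}^kZ_j$.

Choose $\rho=c_3\sqrt{h_0}$, with $c_3$ so large that $\mathbb Ee^{4c_2Z_j/\rho}\le2$ for all $j$ and all support sequences. All variances involved are at most $Lh_0$, so $c_3$ depends only on $A,S$. By (4) we also have $\mathbb Ee^{4c_2\beta_j}\le2$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{2c_2Z_j/\rho+2c_2\beta_j}\le2$.

Exponentiating (13) and bounding the maximum by a sum, we obtain
$$\mathbb Ee^{2\varepsilon_k/\rho}\le e^2\sum_{l\ge1}2^{l+1}e^{-2l}<6.$$
Together with (10), this bounds each moment of $\|\hat x_t-x_t\|/\sqrt{h_0}$ uniformly over times and support sequences. ∎

### F. Proof of Corollary 2

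Let $\hat x_t$ be the recursive Cov-LS estimate. Take a large integer $K_1$, put $\tau=K_1^2h_0$, and let $\hat N$ be the label of $W=(t-\tau,t]$ computed with $K_1$ in place of $K$.

For an independent set $N$, let $u_t^N$ be the output of the KF for constant support $N$ run over $W$. It starts at $s=t-\tau+1$ from $\mathrm{LS}(N,y_s)$, with covariance $\sigma^2(A_N'A_N)^{-1}$. For $N=\emptyset$ the output is zero.

The new estimator outputs $u_t^{\hat N}$ if $\hat N$ is independent and $\|u_t^{\hat N}-\hat x_t\|\le\Lambda$. Otherwise it outputs $\hat x_t$. It stays within $\Lambda$ of $\hat x_t$, so its error is uniformly bounded.

Suppose that the support equals $N$ on $W$. The error of $u_t^N$ is centered Gaussian, and its covariance follows the Riccati recursion from the stated initial value. On the other hand, $G_t$ is at least the error of a genie that is also given $x_s$. That genie's covariance follows the same recursion from zero.

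In an eigenbasis of $A_N'A_N$, the recursion consists of the scalar maps
$$\pi\mapsto\big((\pi+1)^{-1}+\lambda/\sigma^2\big)^{-1},\qquad\lambda\ge\kappa^{-2}.$$
Their derivatives on $[0,\infty)$ are at most $(1+\lambda/\sigma^2)^{-2}<1$. By the orthogonality property of conditional expectation,
$$\mathbb E\|u_t^N-\hat x_{t,GAKF}\|^2=\mathbb E\|u_t^N-x_t\|^2-G_t\longrightarrow0$$
uniformly as $\tau\to\infty$.

Let $Z=\|u_t^N-\hat x_t\|$. Its fourth moment is bounded uniformly in $t$, $\tau$ and the support sequence. The mean squared distance between the new output and $u_t^N$ is at most
$$\mathbb E\big[Z^2\mathbf 1_{Z>\Lambda}\big]+\mathbb E\big[(\Lambda+Z)^2\mathbf 1_{\hat N\ne N}\big].$$
First choose $\Lambda$ to make the first term small. Since $W$ is clean, (7) and Cauchy–Schwarz make the second term small for large $K_1$. The triangle inequality completes the proof. ∎

### G. Proof of Proposition 1

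Both parts use the following inequality. If $\phi,\tilde\phi$ are densities and $f,g,\tilde g$ are vector-valued functions, then
$$\int\|f-g\|^2\phi+\int\|f-\tilde g\|^2\tilde\phi\ \ge\ \frac12\int\|g-\tilde g\|^2\min(\phi,\tilde\phi). \tag{14}$$

*Part 1.* Take a minimal linearly dependent set of at most $S+1$ columns. Obtain $N$ by deleting one of its indices and $\tilde N$ by deleting another. Both are independent, and their columns span the same space $V$. The maps $\mathrm{LS}(N,\cdot)$ and $\mathrm{LS}(\tilde N,\cdot)$ differ on $V$.

Let $s=t-\tau$, $Y=Ax_s$ and $\zeta=(y_{s+j}-Y)_{j=1}^\tau$. Under either constant support, $(Y/\sqrt s,\zeta)$ has a positive Gaussian density on $V\times\mathbb R^{n\tau}$ that does not depend on $t$. The estimate is a function of this pair, while $x_s$ equals $\mathrm{LS}(N,Y)$ or $\mathrm{LS}(\tilde N,Y)$, respectively.

By (14), the two values of $\mathbb E\|\hat x_t-x_s\|^2$ sum to at least a positive constant times $s$. Since $\mathbb E\|x_t-x_s\|^2\le S\tau$, the claim follows.

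*Part 2.* Let both supports equal $[1,4]$ at times $1,\dots,t-1$. From time $t$ on, let them be $N=\{1,2\}$ and $\tilde N=\{3,4\}$. Then $G_t\le2\kappa^2\sigma^2$ in both cases.

Put $Y=Ax_{t-1}$. The component of $x_{t-1}$ in $\ker A$ is independent of $(Y,y_1,\dots,y_{t-1})$, and its other component is determined by $Y$. So, given $Y$, the past observations are independent of $(x_t,y_t)$ and have the same law in both cases. We may therefore regard the estimate as a randomized function of $(Y,y_t)$, and condition on the randomization.

In the first case, the covariance of $(Y,y_t)/\sqrt t$ converges to that of $(Ag,A_Ng_N)$ with $g\sim\mathcal N(0,I)$. This limit is nonsingular because $A_N$ and $A_{\tilde N}$ are invertible. The same holds in the second case. For large $t$, both densities are thus bounded below on the unit ball by a fixed positive constant.

Apply (14) with targets $\mathrm{LS}(N,y_t)$ and $\mathrm{LS}(\tilde N,y_t)$. The two mean squared distances to these targets sum to at least a positive constant times $t$. In each case, the target differs from $x_t$ by at most $2\kappa^2\sigma^2$ in mean square. The claim follows. ∎
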